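\documentclass[5p]{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newdefinition{assumption}{Assumption}
\newdefinition{definition}{Definition}
\newdefinition{remark}{Remark}
\newdefinition{example}{Example}
\newproof{proof}{Proof}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\dist}[1]{\lVert#1\rVert_{\mathcal S}}
\newcommand{\PL}{\mathit{PL}}

\begin{document}

\begin{frontmatter}
\title{Short proofs relating dynamic regret and closed-loop stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give short, self-contained proofs of the results of Nonhoff and M\"uller on dynamic regret and stability. For a state-space algorithm whose regret under a constant cost lies between two $\mathcal K_\infty$ functions of the initial error, one chain of inequalities yields stability and global convergence. The original theorem also asserts a $\mathcal{KL}$ estimate. We show that this assertion is false in general, and prove it for continuous closed loops with a bounded target set. In the converse direction, we assume Lipschitz costs, a bound on the inputs, a long average dwell time, and a linear, summable decay estimate after each change of the cost. Summing a single finite-step inequality then gives a regret bound linear in the path length, with explicit constants and no auxiliary lemma.
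\end{abstract}
\end{frontmatter}

\section{INTRODUCTION}

A controller that learns its cost functions only after acting can be judged by its dynamic regret, the cost it accumulates in excess of a moving benchmark. Regret bounds are usually expressed through the path length of that benchmark \cite{Zinkevich}, and they are available for several online control schemes \cite{Li,NMdata,NKM}. The same controller can also be judged by whether it stabilizes the optimal steady state once the cost stops changing. Nonhoff and M\"uller \cite{NM} connected the two criteria for nonlinear systems. Their Theorem~1 passes from bounded regret to stability, and their Theorem~2 passes from stability with a summable rate to bounded regret. Karapetyan et al.\ \cite{Karapetyan} obtained related implications for linear systems with adversarial disturbances. Other neighboring results are summability criteria for uniform stability \cite{Teel} and boundedness under slow switching between equilibria \cite{Veer}. We know of no proofs of the two theorems other than those in \cite{NM}.

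In this note, we simplify both proofs. For Theorem~1, we use the same cost-to-go as \cite{NM}, but need neither its increments nor a Lyapunov theorem, because it is the tail of a convergent series. This gives stability and global convergence, the two properties established by the proof in \cite{NM}. However, \cite{NM} defines asymptotic stability by a $\mathcal{KL}$ estimate, and \emph{in that sense its Theorem~1 is false} (Example~\ref{ex:counter}). We recover the estimate when the closed loop is continuous and the target set is bounded, and show that neither condition can be dropped.

The larger saving is in Theorem~2. The proof in \cite{NM} unrolls an error recursion back to the initial time, rearranges the resulting nested sums of products, and bounds them by a separate lemma proved in an appendix. We keep the recursion and the treatment of the inputs, but unroll only a fixed number of steps. By the pigeonhole principle, these steps halve the error, apart from the motion of the optimum. The total error then occurs on both sides of one inequality and can be solved for. The argument gives an explicit dwell time and covers every dwell time admitted in \cite{NM}. Asking for a decrease only after several steps is a familiar idea from finite-step Lyapunov theory \cite{Aeyels,Noroozi}. We also give a short proof of the necessary condition in \cite[Proposition~1]{NM}.

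Section~\ref{sec:setting} fixes the setting, Section~\ref{sec:results} contains the results, and Section~\ref{sec:conclusion} concludes. Assumptions, theorems and the proposition are numbered as in \cite{NM}.

\textit{Notation:} We write $\norm{\cdot}$ for the Euclidean norm and $\dist{\cdot}$ for the distance to a set $\mathcal S$. Class $\mathcal K$ consists of the continuous, strictly increasing functions on $\mathbb R_{\geq0}$ that vanish at zero, and $\mathcal K_\infty$ of its unbounded members. Class $\mathcal L$ consists of the nonincreasing sequences with limit zero. We write $\beta\in\mathcal{KL}$ if $\beta(\cdot,t)\in\mathcal K$ and $\beta(s,\cdot)\in\mathcal L$ for all $t\in\mathbb Z_{\geq0}$ and $s\geq0$. Empty sums equal zero and empty products equal one.

\section{SETTING}\label{sec:setting}

An algorithm $\mathcal A$ controls the system
\[
 x_{t+1}=f(x_t,u_t),\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^m,
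\]
and pays $L_t(u_t,x_t)$ at time $t$. The costs are drawn from a class $\mathcal V$. When choosing $u_t$, the algorithm knows its initialization, the states up to time $t$, its earlier inputs, and $L_0,\dots,L_{t-1}$.

\begin{assumption}\label{as:cost}
Each $L\in\mathcal V$ vanishes at a pair $(\eta,\theta)$ with $\theta=f(\theta,\eta)$ and is positive elsewhere.
\end{assumption}

The additional class $\mathcal K$ lower bound imposed in \cite{NM} will not be needed. With $(\eta_t,\theta_t)$ denoting the minimizer of $L_t$, the dynamic regret against these minimizers is
\[
 \mathcal R_T=\sum_{t=0}^T L_t(u_t,x_t).
\]
The path length is $\PL=\PL_\eta+\PL_\theta$, where
\[
 \PL_\eta=\sum_{t=1}^T\norm{\eta_t-\eta_{t-1}},\quad
 \PL_\theta=\sum_{t=1}^T\norm{\theta_t-\theta_{t-1}}.
\]

\begin{definition}\label{def:stab}
A closed, positively invariant set $\mathcal S$ of a system with state $z$ is \emph{globally asymptotically stable} if, for some $\gamma\in\mathcal K_\infty$, all trajectories satisfy
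\begin{equation}\label{eq:gas}
 \sup_{t\geq0}\dist{z_t}\leq\gamma(\dist{z_0}),\qquad
 \lim_{t\to\infty}\dist{z_t}=0.
\end{equation}
It is \emph{$\mathcal{KL}$-stable} if, for some $\beta\in\mathcal{KL}$, all trajectories satisfy $\dist{z_t}\leq\beta(\dist{z_0},t)$ for all $t$.
\end{definition}

\begin{definition}\label{def:regret}
The algorithm has \emph{bounded dynamic regret} if, for every initial state, there are $C_\eta,C_\theta,C\geq0$ such that
\[
 \mathcal R_T\leq C_\eta\PL_\eta+C_\theta\PL_\theta+C
\]
for all $T$ and all admissible cost sequences.
\end{definition}

As in the proof of \cite[Theorem~2]{NM}, $C$ may depend on the initial errors, and hence on $\theta_0$. In Section~\ref{sec:sufficient}, the admissible sequences are those obeying the dwell-time condition stated there. Elsewhere, only constant sequences are used.

\section{MAIN RESULTS}\label{sec:results}

\subsection{From bounded regret to stability}

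\begin{assumption}\label{as:state}
The algorithm has a finite-dimensional state $x^{\mathcal A}$ and is given by
\[
 x^{\mathcal A}_{t+1}=f^{\mathcal A}_{L_{t-1}}(x^{\mathcal A}_t,x_t),\qquad
 u_t=h^{\mathcal A}_{L_{t-1}}(x^{\mathcal A}_t,x_t).
\]
\end{assumption}

For a constant cost, $L_t=L$ for $t\geq-1$, the extended state $z=(x,x^{\mathcal A})$ therefore obeys a time-invariant equation $z_{t+1}=F(z_t)$. Let $\mathcal S$ be the set of initial states from which $(u_t,x_t)=(\eta,\theta)$ for all $t$. This set, denoted $\mathcal S_L^\theta$ in \cite{NM}, is positively invariant by construction.

\begin{assumption}\label{as:upper}
For each constant cost, there is $\bar\alpha\in\mathcal K_\infty$ such that the constant in Definition~\ref{def:regret} satisfies $C\leq\bar\alpha(\dist{z_0})$ for all $z_0$.
\end{assumption}

\begin{assumption}\label{as:lower}
For each constant cost, there is $\underline\alpha\in\mathcal K_\infty$ such that $\underline\alpha(\dist{z_0})\leq\lim_{T\to\infty}\mathcal R_T$ for all $z_0$.
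\end{assumption}

\begin{theorem}\label{thm:one}
Let Assumptions~\ref{as:cost}--\ref{as:lower} hold and let $\mathcal A$ have bounded dynamic regret. For every constant cost, $\mathcal S$ is globally asymptotically stable in the sense of~\eqref{eq:gas}, with $\gamma=\underline\alpha^{-1}\circ\bar\alpha$.
\end{theorem}

\begin{proof}
Put $\ell_\tau=L(u_\tau,x_\tau)\geq0$. Assumption~\ref{as:lower} at the initial state $z_t$, together with $\PL=0$ and Assumption~\ref{as:upper}, gives
\[
 \underline\alpha(\dist{z_t})\leq\sum_{\tau=t}^\infty\ell_\tau
 \leq\sum_{\tau=0}^\infty\ell_\tau\leq\bar\alpha(\dist{z_0}).
\]
The outer terms give the bound in~\eqref{eq:gas}. The second term is the tail of a convergent series, which gives the limit. Finally, $\mathcal S$ is closed, since $\dist{z_0}=0$ forces every $\ell_\tau$ to vanish, so that $z_0\in\mathcal S$. \hfill$\square$
\end{proof}

The hypotheses limit the total cost, but not how late it is paid. For this reason they do not imply $\mathcal{KL}$-stability.

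\begin{example}\label{ex:counter}
Take the scalar system $x_{t+1}=u_t$ and the class $\mathcal V=\{L\}$ with $L(u,x)=|u|+|x|$. Consider the algorithm with scalar state $c$ given by
\[
 c_{t+1}=c_t-u_t,\qquad
 u_t=\begin{cases}2-c_t&\text{if }1<c_t<2,\\ c_t&\text{otherwise.}\end{cases}
\]
While $c_t\in(1,2)$, the quantity $2-c_t$ doubles at each step and $c_{t+1}$ is positive. From outside this interval, $c_t$ jumps to zero. Thus $c_t$ tends to zero monotonically, so $\sum_t|u_t|=|c_0|$ and
\begin{equation}\label{eq:example}
 \lim_{T\to\infty}\mathcal R_T=|x_0|+2|c_0|.
\end{equation}
Here $\mathcal S=\{0\}$, and \eqref{eq:example} lies between $\dist{z_0}$ and $\sqrt5\dist{z_0}$. All hypotheses of \cite[Theorem~1]{NM} hold. Yet, for any $t$, the initial state $(x_0,c_0)=(0,2-2^{-t})$ leads to $c_t=1$. A $\mathcal{KL}$ estimate would force $\beta(2,t)\geq1$ for all $t$, which is impossible.

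The same failure occurs for smooth dynamics if $\mathcal S$ is unbounded. Add a constant algorithm state $p\in\mathbb R$ and use $u_t=c_t/(1+p^2)$ instead. Then $c_t=(p^2/(1+p^2))^tc_0$ and $\mathcal S=\{(0,0)\}\times\mathbb R$, while \eqref{eq:example} and its two bounds remain valid. Starting from $(0,1,p)$ and letting $p\to\infty$ again forces $\beta(1,t)\geq1$ for all $t$.
\end{example}

To obtain $\mathcal{KL}$ estimates, we use a standard averaging device (compare \cite{LSW}). Its proof is in the Appendix.

\begin{lemma}\label{lem:average}
Let $\omega:\mathbb R_{\geq0}\times\mathbb Z_{\geq0}\to\mathbb R_{\geq0}$ be nondecreasing in its first argument, with $\omega(s,\cdot)\in\mathcal L$ for all $s$ and $\omega(s,0)\to0$ as $s\to0$. Then some $\beta\in\mathcal{KL}$ satisfies
\[
 \omega(s,t)\leq\beta(s,t)\leq\omega(2s,t)+2^{-t}s.
\]
\end{lemma}

The classical compactness argument (compare \cite[Appendix~B]{RMD}) now shows that Example~\ref{ex:counter} exhibits the only two obstructions.

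\begin{corollary}\label{cor:KL}
If, in Theorem~\ref{thm:one}, $F$ is continuous and $\mathcal S$ is bounded, then $\mathcal S$ is $\mathcal{KL}$-stable.
\end{corollary}

\begin{proof}
Let $\omega(s,t)$ be the supremum of $\dist{z_\tau}$ over $\tau\geq t$ and $\dist{z_0}\leq s$. Then $\omega(s,t)\leq\gamma(s)$. Given $\epsilon>0$, the open sets $\{z:\gamma(\dist{F^j(z)})<\epsilon\}$, $j\geq0$, cover the compact set $\{z:\dist z\leq s\}$. Hence those with $j\leq J$ cover it for some $J$. Applying~\eqref{eq:gas} from time $j$ gives $\omega(s,J)\leq\epsilon$, so Lemma~\ref{lem:average} applies. \hfill$\square$
\end{proof}

\subsection{Necessity of a summable rate}

For a constant cost, now let $\omega(s,t)$ be the supremum of $\norm{x_\tau-\theta}$ over $\tau\geq t$ and $\norm{x_0-\theta}\leq s$.

\begin{assumption}\label{as:envelope}
For each constant cost, there are $\underline T\in\mathbb Z_{\geq0}$ and $\mu\geq1$ such that, for every $s\geq0$, some closed-loop trajectory $\bar x$ satisfies
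\[
 \sum_{t\geq\underline T}\omega(s,t)\leq\mu\sum_{t\geq\underline T}\norm{\bar x_t-\theta}.
\]
\end{assumption}

\begin{proposition}\label{prop:necessary}
Let Assumptions~\ref{as:cost} and~\ref{as:envelope} hold and let $\mathcal A$ have bounded dynamic regret. Consider a constant cost with $L(u,x)\geq\bar\mu\norm{x-\theta}$ for some $\bar\mu>0$. If $\{\theta\}$ is $\mathcal{KL}$-stable for the state $x$, then $\beta$ can be chosen with $\sum_t\beta(s,t)<\infty$ for all $s$.
\end{proposition}

\begin{proof}
Since $\omega$ lies below a $\mathcal{KL}$ function, Lemma~\ref{lem:average} applies. Bounded regret and the lower bound on $L$ make $\sum_t\norm{\bar x_t-\theta}$ finite along every trajectory. By Assumption~\ref{as:envelope}, $\omega(2s,\cdot)$ is summable, and hence so is the function $\beta(s,\cdot)$ from the lemma. \hfill$\square$
\end{proof}

\subsection{From a summable rate to bounded regret}\label{sec:sufficient}

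Let $t_0=0$ and let $t_1<t_2<\dots$ be the times at which $L_t\neq L_{t-1}$. If $t_i$ is the last of these switching times, put $t_{i+1}=\infty$. The first assumption is the average dwell-time condition of \cite{HM}.

\begin{assumption}\label{as:dwell}
There are $N_0\in\mathbb Z_{\geq0}$ and $\varphi>0$ such that every interval $[\tau_1,\tau_2]$ contains fewer than $N_0+(\tau_2-\tau_1)/\varphi$ switches.
\end{assumption}

\begin{assumption}\label{as:decay}
There are $k\geq1$ and $\sigma\in\mathcal L$ with $\sigma(0)=1$, independent of the costs, such that
\[
 \norm{x_t-\theta_{t_i}}\leq k\,\sigma(t-t_i-1)\norm{x_{t_i+1}-\theta_{t_i}}
\]
whenever $t_i+1\leq t\leq t_{i+1}+1$.
\end{assumption}

\begin{remark}(Restarting the estimate)
In \cite{NM}, Assumption~\ref{as:decay} is worded for a constant cost, and the proof applies it after each switch in exactly the form above. This reading is needed: an estimate from time zero alone would allow an algorithm that stops tracking after the first switch.
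\end{remark}

\begin{assumption}\label{as:input}
Put $\zeta_t=(\theta_t,\eta_t)$, with $\zeta_t=\zeta_0$ for $t<0$, and $u_{-1}=\eta_0$. There are $k_u\in[0,1)$ and $k_x,k_\zeta\geq0$ such that, for $t\geq0$,
\begin{align*}
 \norm{u_t-\eta_{t-1}}\leq{}&k_u\norm{u_{t-1}-\eta_{t-1}}+k_x\norm{x_t-\theta_{t-1}}\\
 &+k_\zeta\norm{\zeta_{t-1}-\zeta_{t-2}}.
\end{align*}
\end{assumption}

\begin{assumption}\label{as:lip}
The costs in $\mathcal V$ have a common Lipschitz constant $l$.
\end{assumption}

Write $a_i=k\sigma(t_i-t_{i-1})$, so that $a_i\leq k$. The dwell times admitted in \cite[Lemma~2 and Theorem~2]{NM} are those for which there is a constant $P$ with
\begin{equation}\label{eq:P}
 \sum_{i=0}^{N'}a_1\cdots a_i\leq P
\end{equation}
for all $N'>N_0$ and all switching times obeying Assumption~\ref{as:dwell}. The first part of the next theorem does not use this property. The second part shows that no such dwell time is lost.

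\begin{theorem}\label{thm:two}
Let Assumptions~\ref{as:cost} and~\ref{as:dwell}--\ref{as:lip} hold, and let $\sum_{t\geq0}\sigma(t)\leq M<\infty$. Put $q=N_0+1$ and $K=2qMk^q$. If $\varphi\geq K$, then $\mathcal A$ has bounded dynamic regret, namely
\begin{equation}\label{eq:result}
 \mathcal R_T\leq l\,\frac{(1+k_x)(D+K\PL)+(1+k_\zeta)\PL}{1-k_u},
\end{equation}
where $D=\norm{x_0-\theta_0}+K\norm{x_1-\theta_0}$.

The bound also holds for every $\varphi$ with property~\eqref{eq:P}, with $q$ replaced by an integer depending only on $N_0$, $k$ and $P$.
\end{theorem}

\begin{proof}
\emph{Contraction.} For $i\geq q$, the interval $[t_{i-q},t_i]$ contains at least $N_0+1$ switches, so it is longer than $\varphi$. One of its $q$ gaps between consecutive switching times thus has length $g>\varphi/q$. Since $\sigma$ is nonincreasing, $\sigma(g)\leq M/g\leq qM/\varphi$. As $\varphi\geq K$, we obtain
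\begin{equation}\label{eq:half}
 a_{i-q+1}\cdots a_i\leq k^q\sigma(g)\leq\tfrac12 .
\end{equation}

\emph{States.} Let $i$ range over the indices with $t_i<T$. Put $e_i=\norm{x_{t_i+1}-\theta_{t_i}}$, $d_0=e_0$, and $d_i=\norm{\theta_{t_i}-\theta_{t_{i-1}}}$ for $i\geq1$. By Assumption~\ref{as:decay} and the triangle inequality, $e_i\leq a_ie_{i-1}+d_i$ for $i\geq1$. Apply this $q$ times, or until $e_0$ is reached. Using~\eqref{eq:half}, and reading terms with negative index as zero, we get
\[
 e_i\leq\tfrac12e_{i-q}+k^{q-1}(d_{i-q+1}+\dots+d_i).
\]
Summation gives $\sum e_i\leq\frac12\sum e_i+qk^{q-1}\sum d_i$, and therefore
\[
 \sum e_i\leq2qk^{q-1}(e_0+\PL).
\]
For $t_i<t\leq t_{i+1}$ we have $\theta_{t-1}=\theta_{t_i}$. By Assumption~\ref{as:decay}, these times contribute at most $kMe_i$ to $X:=\sum_{t=0}^T\norm{x_t-\theta_{t-1}}$. Hence
\begin{equation}\label{eq:X}
 X\leq\norm{x_0-\theta_0}+kM\sum e_i\leq D+K\PL.
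\end{equation}

\emph{Inputs.} Let $U=\sum_{t=0}^T\norm{u_t-\eta_t}$. Summing Assumption~\ref{as:input} and using the triangle inequality yields
\[
 U\leq k_uU+k_xX+k_\zeta\PL+\PL_\eta.
\]
Assumption~\ref{as:lip} gives $\mathcal R_T\leq l(X+\PL_\theta+U)$. Solving for $U$ and inserting~\eqref{eq:X} proves~\eqref{eq:result}.

\emph{Other dwell times.} The dwell time entered only through \eqref{eq:half}, so it remains to deduce from~\eqref{eq:P} that $q$ consecutive factors have product at most $\frac12$ for a suitable $q$. We use the argument behind Datko's theorem \cite{Datko}. Enlarge $P$ so that $P\geq k^{N_0}$. Assumption~\ref{as:dwell} is preserved when the time origin is moved to a switching time. Thus \eqref{eq:P} holds from any starting index, and every product of consecutive factors is at most $P$. For $q>N_0$ and consecutive factors $b_1,\dots,b_q$, it follows that
\[
 (q+1)\,b_1\cdots b_q=\sum_{i=0}^q(b_1\cdots b_i)(b_{i+1}\cdots b_q)\leq P^2.
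\]
Any integer $q>\max\{N_0,2P^2\}$ will do. \hfill$\square$
\end{proof}

The explicit threshold $K$ is conservative. For a specific rate, the contraction in~\eqref{eq:half} can be checked directly.

\begin{example}
Assumption~\ref{as:dwell} gives $t_i-t_{i-q}>\varphi(q-N_0)$ for every $q$. If $\sigma(t)=\lambda^t$ with $0<\lambda<1$, the product in~\eqref{eq:half} is therefore at most $\lambda^{-\varphi N_0}(k\lambda^\varphi)^q$. This is below $\frac12$ for large $q$ whenever $\varphi>\ln k/\ln(1/\lambda)$. If instead $k=1$, $\sigma(t)=t^{-2}$ for $t\geq1$, and $\varphi>1$, then for large $q$ some gap has length at least two, and the product is at most $\frac14$. These are the two dwell-time conditions found in the examples of \cite{NM}.
\end{example}

\section{CONCLUSION}\label{sec:conclusion}

Under the assumptions stated above, each implication between regret and stability rests on one elementary fact. Convergence follows because the tails of a convergent series vanish. The regret bound follows because a sum bounded by half of itself plus a remainder is at most twice that remainder. The one assertion of the two theorems in \cite{NM} that we have not reproved is the $\mathcal{KL}$ estimate without additional hypotheses, which Example~\ref{ex:counter} refutes. It would be useful to identify classes of discontinuous online algorithms for which this estimate still holds.

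\appendix
\section{Proof of Lemma~\ref{lem:average}}

Define
\[
 \beta(s,t)=\int_1^2\omega(rs,t)\,dr+2^{-t}s.
\]
Monotonicity of $\omega$ gives both inequalities, and shows that $\beta$ is strictly increasing in $s$ and nonincreasing in $t$. For $s>0$, the integral equals $s^{-1}\int_s^{2s}\omega(r,t)\,dr$, which is continuous in $s$. The upper bound shows that $\beta(0,t)=0$ and that $\beta(s,t)\to0$ as $s\to0$ or $t\to\infty$. \hfill$\square$

\end{document}
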